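# Robust Shallow Classifiers with Arbitrary Activations: A Normal Form with Capacity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A single neuron fits every labeling of the Boolean cube if its activation function may be chosen freely. Capacity bounds and width lower bounds for shallow classifiers therefore restrict the activation, the weights or the output margin. We show that robustness to input perturbations can replace all of these restrictions.

Consider a one-hidden-layer network of width $m$ on $[-1,1]^d$, with arbitrary real weights and an arbitrary locally integrable activation at each neuron. We prove that wherever its prediction is robust at radius $\rho$, it agrees with a piecewise polynomial rule of size $\mathrm{poly}(m,d,1/\rho)$. Hence robust shallow classifiers have polynomial capacity, sample complexity and sign-rank.

We also obtain a depth separation for classification that holds for all activations at once. An explicit task is solved at constant radius by a ReLU network with two hidden layers and $O(d)$ neurons, while one hidden layer needs width $2^{\Omega(d)}$, even at radius $2^{-\Omega(d)}$. This is optimal up to the constants in the exponents.

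## 1 Introduction

Adversarially robust classification appears to need larger models than ordinary classification [MMS+18]. The theory of this effect mostly concerns ReLU networks [LJZ+22, EYS25, KMY25]. In practice the activation is a design choice, and it is sometimes learned, as in projection pursuit.

For ordinary classification this choice can matter more than the width. Some smooth sigmoidal activations give infinite VC dimension with two hidden units [Son92]. With two hidden layers, a suitable activation lets $O(d)$ units approximate any continuous function [MP99]. Such networks robustly classify any two separated compact sets. This leaves the case of one hidden layer:

> *Can the choice of activation and weights substitute for width or depth in a robust one-hidden-layer classifier?*

For approximating real values, strong lower bounds are known for very general activations [Mai99, ES16, ZR26]. They do not answer this question, because a classifier only needs the right sign. Its magnitude can vary by any factor between nearby points, and this freedom is useful. For example, exponential activations implement nearest-prototype classification. Lower bounds for Boolean circuits do not answer it either, since on Boolean inputs one neuron suffices.

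We answer the question in the negative. Our contributions are as follows.

- We give a normal form of size $\mathrm{poly}(m,d,1/\rho)$ for the robust predictions of any one-hidden-layer network. It needs no bound on the size or precision of the weights, no smoothness or growth condition, and no output margin.
- We deduce polynomial bounds on robust capacity and sample complexity. To our knowledge, the best earlier bound in this generality was the packing bound $O(1/\rho)^d$.
- We prove an optimal $2^{\Omega(d)}$ separation between one and two hidden layers for robust classification, against all activations. On a second task, width $2^{\Omega(d^{1/4})}$ is needed to noticeably exceed robust accuracy $1/2$.

## 2 Related Work

**Depth separation.** Eldan and Shamir [ES16] separated one hidden layer from two in $L_2$, for activations of polynomial growth. Safran, Reichman and Valiant [SRV25] obtained constant accuracy on the unit ball under an exponential weight bound, using a random self-reduction of the inner product function. Safran [Saf26] proved a ReLU depth hierarchy with unrestricted weights on an exponentially large domain. Zhu and Ren [ZR26] proved an exponential lower bound against sums of arbitrary square-integrable ridge functions. These results concern approximation of values.

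**Threshold circuits.** The closest results about signs concern Boolean inputs. Forster's sign-rank bound [For02] gives exponential lower bounds when the bottom weights are small integers [FKL+01]. Mukherjee and Basu [MB17] applied this method to ReLU gates with restricted bottom weights. For threshold gates with arbitrary weights, a bound of $2^{\Omega(d^{1/12})}$ for inner product was proved recently; see the account in [Tom26]. These bounds do not need robustness, but they depend on the type of gate. Ours needs robustness, holds for every gate, and has a linear exponent.

**Capacity and margins.** Polynomial VC bounds hold for piecewise polynomial and Pfaffian activations [GJ95, KM97]. Output-margin bounds require control of norms [Bar98]. General input-margin bounds use covering numbers of the input space, which are exponential in its dimension [XM12]. We use the partial concept classes of [AHHM21] to turn capacity into sample complexity.

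**Techniques.** Eliminating ridge functions by directional differences is classical [Pin15]. So are Hermite's contour formula and the construction of a convex polygon with prescribed edges, which is the planar Minkowski problem. Turning comparisons of affine functions into low sign-rank by exponential weighting appears in [HP15]. Our masking of the inner product is a standard private simultaneous messages protocol, in the model of [FKN94].

## 3 Problem Formulation

### 3.1 Notations

We write $[m]=\{1,\dots,m\}$, $[s]_+=\max\{s,0\}$, and $\partial_\xi$ for the derivative along a vector $\xi$. A cube of radius $h$ is an $\ell_\infty$ ball of radius $h$. All implicit constants are absolute.

### 3.2 Problem Setup

**Definition 3.1 (Shallow network).** A shallow network of width $m$ is a function
$$f(x)=\sum_{r=1}^m g_r(\langle w_r,x\rangle),$$
where $w_r\in\mathbb R^d$ and each $g_r:\mathbb R\to\mathbb R$ is locally integrable. Biases and output weights are absorbed into the $g_r$.

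**Definition 3.2 (Robustness and capacity).** Let $\rho\in(0,1]$ and $y\in\{\pm1\}$. A function $f$ is *$\rho$-robust at $(z,y)$* if $yf(x)>0$ whenever $\|x-z\|_\infty\le\rho$. The *capacity* $V(m,d,\rho)$ is the largest size of a subset of $[-1,1]^d$ on which every labeling is fitted $\rho$-robustly by some shallow network of width $m$.

Using another $\ell_p$ norm changes $\rho$ by a factor of at most $d$.

**Definition 3.3 (Sign-rank).** The sign-rank of a $\pm1$ matrix is the least rank of a real matrix whose entries are nonzero and have those signs.

### 3.3 Priority Rules

**Definition 3.4 (Priority rule).** A priority rule of size $K$ has at most $K$ linear forms $\ell_i$, each with coefficient vector of $\ell_1$ norm at most $K$. A *rounding* of $z$ is any integer vector $k$ with $|k_i-\ell_i(z)|\le1$ for all $i$. The rule also has at most $K$ *entries*. Each entry consists of:

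- a *test*, which is a conjunction of two conditions of the form $k_i=j$;
- an integer *priority*;
- a *cost*, which is an affine function of $z$;
- a *value*, which is a sum of at most $K$ terms $\mathbf 1\{k_i=j\}\,P(\langle\omega,z\rangle)$, with $\omega\in\mathbb R^d$ and $P$ a polynomial of degree at most $K$.

Given $(z,k)$, keep the entries that pass their test, then those of highest priority, then those of lowest cost. The remaining entries are the *winners*.

## 4 Our Result

**Theorem 4.1 (Normal form).** For every shallow network $f$ of width $m$ and every $\rho\in(0,1]$, there is a priority rule of size $(2md/\rho)^{O(1)}$ with the following property. If $z\in[-1,1]^d$ and $f$ is $\rho$-robust at $(z,y)$, then for every rounding of $z$ a winner exists, and the value of every winner is nonzero with sign $y$.

**Theorem 4.2 (Capacity and sign-rank).** There is an absolute constant $c$ such that the following hold.

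1. $V(m,d,\rho)\le(2md/\rho)^c$.
2. Consider distributions on $[-1,1]^d\times\{\pm1\}$ on which some shallow network of width $m$ is almost surely $\rho$-robust. They can be learned to classification error $\epsilon$, with probability $0.99$, from $O((2md/\rho)^c/\epsilon)$ samples.
3. Let $\mathcal A,\mathcal B$ be finite sets with $\mathcal A,\mathcal B,\mathcal A+\mathcal B\subseteq[-1,1]^d$, and let $S\in\{\pm1\}^{\mathcal A\times\mathcal B}$. If a shallow network of width $m$ is $\rho$-robust at every $(a+b,S_{ab})$, then $S$ has sign-rank at most $(2md/\rho)^c$.

**Theorem 4.3 (Depth separation).**

1. Let $d=2n$, and give $(p,q)\in\{0,1\}^n\times\{0,1\}^n$ the label $(-1)^{\langle p,q\rangle}$. A ReLU network with two hidden layers and $O(d)$ neurons is $1/8$-robust on these data. Every shallow network that is $\rho$-robust on them has width at least $\rho\,2^{d/(4c)}/(2d)$.
2. For every $n$ there are $d=\Theta(n^4)$, a distribution on $\{0,1\}^d\times\{\pm1\}$, and an $\ell_2$ radius at which the following hold. A ReLU network with two hidden layers and $O(d)$ neurons has robust accuracy $1$. Every shallow network with robust accuracy at least $1/2+2^{-n}$ has width $2^{\Omega(n)}$.

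**Discussion.** The first separation is tight at both ends, up to constants in the exponent. At radius $2^{-d-2}$, one neuron with weights $(1,2,\dots,2^{d-1})$ fits any labeling of $\{0,1\}^d$. At radius $1/4$, any $m$ labeled vertices are fitted by
$$\sum_z y_z\exp\big(W(2\langle z,x\rangle-\|z\|_2^2)\big)$$
for large $W$, so width $2^d$ always suffices.

The latter example also gives $V\ge\min\{m,2^d\}$ for $\rho\le1/4$, and points on a line give $V=\Omega(1/\rho)$. Polynomial dependence on $m$ and $1/\rho$ is therefore necessary. We have not optimized $c$. The learner in Theorem 4.2 is improper, and we make no claim about its running time.

## 5 Proof Sketch

If $f$ is robust at $(z,y)$, every positive average of $f$ near $z$ has sign $y$. It is natural to smooth $f$ and then approximate each neuron by polynomials. This meets two obstacles. An activation can grow by any factor across any interval, so the approximation error can exceed the average. Also, nearly parallel neurons can cancel to any precision.

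### 5.1 Averaging on plates

We arrange the neurons into a hierarchy of fewer than $2m$ *clusters* of nearly parallel directions. For a cluster $C$, we average $f$ over a thin *plate* nearly parallel to the level sets of its neurons. The average is a constant plus contributions from other clusters, which we call the *neighbors* of $C$.

The *mass* $M_C(u)$ is the smallest average of $|f|$ over the plates of $C$ at level $u$. It does not depend on $z$.

**Lemma 5.1 (Informal version of Lemma D.2).** If a neighbor has mass at most $E$ at all levels that the plate crosses, then its contribution is within $E/(2m)$ of a Taylor polynomial of degree $\mathrm{poly}(m,d,1/\rho)$.

### 5.2 Choosing a plate

Near a robust point $f$ has constant sign, so the absolute value of a plate's average is at least its mass. We therefore need a plate whose mass dominates those of its neighbors.

**Lemma 5.2 (Informal version of Lemma C.1).** There is a small rigid configuration with one plate per cluster, in which every plate lies behind the plates of all its neighbors.

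We slide this configuration forward from $z$ until the mass of some plate first reaches a threshold $E$. That plate crosses only levels that its neighbors have already passed, where their masses are at most $E$.

**Combining the results.** Polynomially many thresholds and stopping levels serve all points $z$. The threshold is selected by a priority, and the stopping time is a minimum of affine costs. The selected average has magnitude at least $E$, and its polynomial approximation has error at most $E/2$. This gives Theorem 4.1.

## 6 Conclusion

Input robustness alone bounds the capacity of one-hidden-layer classifiers, and no activation can make up for a missing second hidden layer. The optimal exponents of $m$, $d$ and $1/\rho$ in the capacity remain to be determined.

# Appendix

**Roadmap.** Section A collects tools. Section B normalizes the network and defines clusters and plates. Section C builds the configuration of plates, and Section D proves the approximation bound. Section E proves Theorem 4.1, and Section F proves Theorems 4.2 and 4.3.

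## A Tools

We use four published results.

**Lemma A.1 ([For02]).** The matrix $((-1)^{\langle p,q\rangle})_{p,q\in\{0,1\}^n}$ has sign-rank at least $2^{n/2}$.

**Lemma A.2 ([GJ95]).** Suppose a class of classifiers has $k$ real parameters and is evaluated by an algorithm with at most $t$ arithmetic operations and comparisons. Then its VC dimension is $O(kt)$.

**Lemma A.3 ([AHHM21]).** A class of partial binary functions of VC dimension at most $V$ is learnable in the realizable case, to error $\epsilon$ with probability $0.99$, from $O(V/\epsilon)$ samples.

**Lemma A.4 (Hamming concentration [McD89]).** Let $X$ have $T$ independent coordinates, and let $\Pr[X\in G]\ge a$. With probability at least $1-b$, $X$ differs from some point of $G$ in at most $\sqrt{T\ln(1/a)/2}+\sqrt{T\ln(1/b)/2}$ coordinates.

We also need three elementary facts.

**Lemma A.5 (Cutoffs).** Convolve the indicator of a cube with $2N$ copies of the uniform density on $[-h/(2N),h/(2N)]^d$. The result $\varphi$ is $C^N$, takes values in $[0,1]$, and agrees with the indicator at $\ell_\infty$ distance more than $h$ from the cube's boundary. For $j\le N$,
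$$\|\partial_{\xi_1}\cdots\partial_{\xi_j}\varphi\|_\infty\le\prod_{i=1}^j\frac{2N\|\xi_i\|_1}{h}.$$

*Proof.* The function is a product of univariate splines of degree $2N$. The derivative of one uniform density along $\xi$ is a measure of total variation at most $2N\|\xi\|_1/h$. Put each derivative on a different copy. ∎

**Lemma A.6 (Interpolation).** Let $\lambda_1,\dots,\lambda_k$ be reals, possibly repeated, each with $|\lambda_r|\le1/2$ or $|\lambda_r|\ge2$. For every real polynomial $P$ there is $Q(X)=\sum_{j<k}q_jX^j$ such that
$$Q(\lambda_r)=P(\lambda_r)\,\mathbf 1\{|\lambda_r|\le1/2\},\qquad \sum_j|q_j|\le4\cdot5^k\max_{|\zeta|=1}|P(\zeta)|.$$

*Proof.* Set
$$Q(X)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{P(\zeta)}{\zeta-X}\Big(1-\prod_r\frac{X-\lambda_r}{\zeta-\lambda_r}\Big)d\zeta .$$
The integrand is a polynomial in $X$ of degree less than $k$. Cauchy's formula gives the values at the $\lambda_r$. On $|X|=2$, each ratio has modulus at most $5$, so $|Q|\le(1+5^k)\max|P|$ there. Cauchy's estimates bound $|q_j|$ by $2^{-j}$ times this quantity. ∎

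**Lemma A.7 (Transport).** Let $T_1,\dots,T_k$ be commuting linear operators with $\prod_r(1-T_r)H=0$, and let $L\ge1$ be an integer. Then $H=\sum_\nu c_\nu T^\nu H$, where the sum is over multi-indices $\nu\ge0$ with $L\le|\nu|<L+k$. The coefficients depend only on $k$ and $L$, and $\sum|c_\nu|\le(2L)^k$.

*Proof.* Let $A=\prod_r(1-T_r)$ and $B=\sum_{|\nu|<L}T^\nu$, viewed as formal polynomials. Since $B$ truncates the power series $1/A$, the polynomial $1-AB$ has only terms of degrees $L,\dots,L+k-1$. Its coefficients have total modulus at most $2^kL^k$, and $(1-AB)H=H$. ∎

## B Preliminaries

### B.1 Normalization

Convolve $f$ with a smooth probability density supported in $[-\rho/2,\rho/2]^d$. The result has the same directions and smooth activations. It is $\rho/2$-robust wherever the original network was $\rho$-robust. After absorbing constants and merging neurons, we may assume that the $w_r$ are nonzero and pairwise non-parallel.

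Given $j$ nonzero vectors $\xi_i$, a uniform point $x\in[0,1]^d$ satisfies $|\langle\xi_i,x\rangle|\ge\|\xi_i\|_\infty/(4j)$ for all $i$ with probability at least $1/2$. We use this twice.

First apply it to the $w_r$ and set $v=\rho x/40$. Rescale each $w_r$, adjusting $g_r$, so that $\langle w_r,v\rangle=1$. Then $\|w_r\|_\infty\le160m/\rho$.

Next apply it to the differences $w_r-w_{r'}$, and call the resulting point $e\in[0,1]^d$. Define the *slopes* $\alpha_r=\langle w_r,e\rangle$, ordered so that $\alpha_1<\dots<\alpha_m$. Put
$$\Lambda=200m^2d/\rho,\qquad R=\Lambda^5 .$$
Then
$$\|w_r\|_1\le\Lambda,\qquad\|w_r-w_{r'}\|_1\le\Lambda|\alpha_r-\alpha_{r'}|.\tag{1}$$

Define
$$F(t,x)=f(x+tv)=\sum_r g_r(t+\langle w_r,x\rangle),$$
and let $F_D$ be the sum over $r\in D$. If the original network is $\rho$-robust at $(z,y)$, then
$$yF(t,x)>0\quad\text{for }|t|\le10,\ \|x-z\|_\infty\le1/\Lambda.\tag{2}$$

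### B.2 Clusters

For an interval $C\subseteq[m]$, let $\theta_C=\alpha_{\max C}-\alpha_{\min C}$. We *split $C$ at scale $\Theta$* as follows. Choose $\delta=\Theta R^{-2j}$, with $j\in[m]$, such that no gap $\alpha_{r+1}-\alpha_r$ inside $C$ lies in $(\delta/R,\delta R)$. This is possible because these $m$ intervals are disjoint. Cut $C$ at all gaps of size at least $R\delta$. The pieces are *siblings*, and each piece $D$ has *thickness* $\delta_D=\delta$. Note that $\theta_D\le m\delta_D/R$.

First split $[m]$ at scale $1$. Then recursively split every piece $C$ with $|C|\ge2$ at scale $\theta_C$, obtaining its *children*. There are at least two children, since the largest gap is at least $\theta_C/m\ge R\delta$.

The pieces obtained are the *clusters*, and there are fewer than $2m$ of them. All thicknesses are at most $R^{-2}$, and a child has at most half the thickness of its parent. Put
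$$w_C=2w_{\max C}-w_{\min C},\qquad a_C=\langle w_C,e\rangle=\alpha_{\max C}+\theta_C .$$
Thus $|a_C|\le\|w_C\|_1\le3\Lambda$.

The set $\mathcal N(C)$ of *neighbors* consists of the children of $C$, the siblings of $C$, and the siblings of its ancestors. If $|C|\ge2$, the neighbors partition $[m]$. If $C=\{r\}$, they partition $[m]\setminus\{r\}$, and $w_C=w_r$. For $D\in\mathcal N(C)$, write $\Delta=\Delta_{CD}=|a_D-a_C|$.

**Lemma B.1.**

(a) If $r\in D$, then $\|w_r-w_D\|_1\le\Lambda^{-3}\delta_D$. If $r\notin D$, then $\alpha_r$ is at distance at least $R\delta_D$ from $[\alpha_{\min D},\alpha_{\max D}]$.

(b) If $D\in\mathcal N(C)$, then $R\delta_D/2\le\Delta\le R^{2m+1}\delta_D$ and $\|w_D-w_C\|_1\le6\Lambda\Delta$.

*Proof.* (a) By (1), $\|w_r-w_D\|_1\le2\Lambda\theta_D\le\Lambda^{-3}\delta_D$. An index outside $D$ is separated from $D$ by a gap that was cut when $D$ or one of its ancestors was created.

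(b) If $D$ is a child of $C$, then $R^2\delta_D\le\theta_C\le R^{2m}\delta_D$. Also $\theta_C/2\le\Delta\le2\theta_C$ and $\|w_D-w_C\|_1\le3\Lambda\theta_C$.

Otherwise $D$ is a sibling of a cluster containing $C$, so $\theta_C,\theta_D\le\delta_D$. The number $h=|\alpha_{\max D}-\alpha_{\max C}|$ lies in $[R\delta_D,\,2\Lambda R^{2m}\delta_D]$, where the factor $2\Lambda$ covers the first split. Hence $h/2\le\Delta\le2h$ and $\|w_D-w_C\|_1\le2\Lambda h$. ∎

### B.3 Plates and averages

The *plate* of $C$ at level $u$ and location $x_0$ is
$$B_C(u,x_0)=\{(t,x):|t+\langle w_C,x\rangle-u|\le\delta_C,\ \|x-x_0\|_\infty\le1/R\}.$$
Its volume is $2\delta_C(2/R)^d$. The *mass* $M_C(u)$ is the minimum, over $x_0\in[-2,2]^d$, of the average of $|F|$ on $B_C(u,x_0)$. It is continuous in $u$.

Let $N\ge2m$ be an integer, to be fixed in Lemma D.2. Apply Lemma A.5 to the cube of radius $3/(2R)$ about the origin, with $h=1/(2R)$, and put $\kappa=(R/2)^d\varphi$. Then $\kappa$ equals $(R/2)^d$ on the cube of radius $1/R$ and vanishes outside the cube of radius $2/R$. Define
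$$\Phi_{C,u}(x_0)=\frac1{2\delta_C}\int_{u-\delta_C}^{u+\delta_C}\!\int F(u'-\langle w_C,x\rangle,x)\,\kappa(x-x_0)\,dx\,du'.$$
Define $\Phi^D_{C,u}$ in the same way with $F_D$ in place of $F$. It is a sum of smooth functions of the forms $\langle w_r-w_C,x_0\rangle$, one for each $r\in D$. As a function of $x_0$,
$$\Phi_{C,u}=\text{constant}+\sum_{D\in\mathcal N(C)}\Phi^D_{C,u}.\tag{3}$$

## C The Configuration of Plates

**Lemma C.1.** There are numbers $s_C\in[0,\Lambda^{-2}/100]$ and $b_C\in[0,0.01]$ with the following property. For every $D\in\mathcal N(C)$, the interval with center
$$b_D-b_C-(a_D-a_C)s_C$$
and radius $\delta_C+\Lambda^{-3}\Delta/4$ lies in $[0,1]$.

*Proof.* List the clusters as $C_1,C_2,\dots$ in nondecreasing order of $a_C$. Put $s_{C_i}=i\Lambda^{-3}$, $\beta_{C_1}=0$, and
$$\beta_{C_{i+1}}=\beta_{C_i}+(a_{C_{i+1}}-a_{C_i})\big(i+\tfrac12\big)\Lambda^{-3}.$$
Summing the increments between $C$ and $D$, in either order, gives
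$$\beta_D-\beta_C-(a_D-a_C)s_C\ge\Lambda^{-3}\Delta/2.\tag{4}$$

Let $b_C$ be $\beta_C$ plus the thicknesses of all proper ancestors of $C$. There are fewer than $2m$ clusters and $\Delta\le6\Lambda$. The bounds on $s_C$, on $b_C$ and on the upper endpoint of the interval follow.

It remains to check the lower endpoint. If $D$ is a child of $C$, then $b_D-b_C-\delta_C=\beta_D-\beta_C$, and (4) suffices.

Otherwise $D$ is a sibling of some $A\supseteq C$. Then $b_D-b_C-\delta_C$ equals $\beta_D-\beta_C$ minus the thicknesses along the path from $A$ to $C$, including both ends. These thicknesses sum to at most
$$2\delta_D\le4\Delta/R\le\Lambda^{-3}\Delta/4,$$
and (4) again suffices. ∎

## D Small Mass Gives Polynomial Approximation

### D.1 Bounding one cluster on a hyperplane

The mass controls only the whole network, and only at one location. The next lemma converts this into control of one cluster at every location.

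**Lemma D.1.** Let $D\in\mathcal N(C)$ and $u\in\mathbb R$. Put
$$G(x)=F_D(u-\langle w_C,x\rangle,x),\qquad\pi(x)=u+\langle w_D-w_C,x\rangle .$$
Let $\psi\in C^{m-1}$ be supported in $[-2,2]^d$, and suppose that $M_D(\pi(x))\le E$ on its support. Then
$$\Big|\int\psi\,\partial_e^{m-1}G\Big|\le\Gamma E\max_{j<m}\|\partial_e^j\psi\|_\infty,\qquad\Gamma=R^{O(m(m+d))}.$$

*Proof.* Write $\delta=\delta_D$ and $\gamma=R^{-2m-2}$.

*Step 1: localize.* Apply Lemma A.5, with $N$ replaced by $m$ and $h=\gamma/4$, to the cells of a grid of side $\gamma/2$. This gives a partition of unity with $R^{O(md)}$ relevant members. Their derivatives along $e$ of order less than $m$ are bounded by $R^{O(m^2)}$. We may therefore assume that $\psi$ is supported within $\ell_\infty$ distance $\gamma$ of a point $x_1$ of its support.

Put $u_1=\pi(x_1)$. Choose $x_2\in[-2,2]^d$ such that $|F|$ has average at most $E$ on $B_D(u_1,x_2)$.

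*Step 2: transport to $x_2$.* Let $\partial'$ be the derivative along $(-a_C,e)$, and put $H=(\partial')^{m-1}F_D$. Then $\partial_e^{m-1}G(x)=H(u-\langle w_C,x\rangle,x)$.

Let $L=\lceil100mR\rceil$. For $\xi\in\mathbb R^d$ and $r\in D$, let $T_r$ be translation by $(-\langle w_r,\xi\rangle,\xi)/L$. It fixes the $r$-th summand of $H$, so Lemma A.7 applies. The operator $T^\nu$ translates by
$$\frac{|\nu|}{L}\big(-\langle w_\nu,\xi\rangle,\xi\big),\qquad w_\nu=\sum_{r\in D}\frac{\nu_r}{|\nu|}w_r .$$

Average the resulting identity over $\xi$, using a probability density supported within $1/(10R)$ of $x_2-x_1$. Take this density to be a normalized cutoff from Lemma A.5. After rescaling $\xi$ by $|\nu|/L\in[1,1+1/(100R)]$, we obtain
$$\int\psi\,\partial_e^{m-1}G=\sum_\nu c_\nu\iint\psi(x)\chi_\nu(\xi)\,H(Z_\nu(x,\xi))\,dx\,d\xi,\tag{5}$$
where
$$Z_\nu(x,\xi)=\big(u-\langle w_C,x\rangle-\langle w_\nu,\xi\rangle,\ x+\xi\big).$$
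Here $\sum|c_\nu|\le R^{O(m)}$. The density $\chi_\nu$ is supported within $1/(5R)$ of $x_2-x_1$, and $\|\partial_e^j\chi_\nu\|_\infty\le R^{O(m+d)}$ for $j<m$.

*Step 3: express $H$ through $F$.* Fix $\nu$ and put $a_\nu=\langle w_\nu,e\rangle$. Let $\partial''$ be the derivative along $(-a_\nu,e)$. Define
$$\lambda_r=(\alpha_r-a_\nu)/\delta\quad(r\in[m]),\qquad\mu=(a_\nu-a_C)/\delta .$$
By Lemma B.1, $|\lambda_r|\le1/2$ for $r\in D$, $|\lambda_r|\ge2$ for $r\notin D$, and $d\le|\mu|\le2R^{2m+1}$.

Apply Lemma A.6 with $P(X)=(X+\mu)^{m-1}$. Checking each neuron separately gives
$$H=\sum_{j<m}q_j(\partial'')^j(\delta\partial_t)^{m-1-j}F .$$
Since $\delta\partial_t=(\partial'-\partial'')/\mu$, the function $H$ is a combination of the functions $(\partial')^j(\partial'')^{m-1-j}F$, with coefficients of total modulus $R^{O(m^2)}$.

After composition with $Z_\nu$, the operator $\partial'$ becomes $\partial_e$ in the variable $x$, and $\partial''$ becomes $\partial_e$ in the variable $\xi$. Integration by parts in (5) moves these derivatives onto $\psi$ and $\chi_\nu$. It now suffices to prove
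$$\iint_{\operatorname{supp}\psi\times\operatorname{supp}\chi_\nu}|F(Z_\nu(x,\xi))|\,dx\,d\xi\le2E.\tag{6}$$

*Step 4: compare with the plate.* Write $Z_\nu(x,\xi)=(t,x')$. On the domain of (6), $\|x'-x_2\|_\infty\le1/R$. Moreover,
$$t+\langle w_D,x'\rangle=\pi(x)+\langle w_D-w_\nu,\xi\rangle .$$
This level is within $6\Lambda\Delta\gamma+5\Lambda^{-3}\delta\le\delta$ of $u_1$. Hence $(t,x')\in B_D(u_1,x_2)$.

Change variables from $(x,\xi)$ to $(x,x')$. For fixed $x'$, the level is affine in $x$ with gradient $w_\nu-w_C$, and
$$\|w_\nu-w_C\|_\infty\ge|a_\nu-a_C|/d\ge\delta .$$
The variable $x$ ranges within a cube of side at most $1$. So Lebesgue measure in $x$ induces a density of at most $1/\delta$ on the level. The left side of (6) is therefore at most $\delta^{-1}\int_{B_D(u_1,x_2)}|F|\le2E$. ∎

### D.2 Taylor approximation

**Lemma D.2.** One can choose $N=\Lambda^{O(1)}$ so that the following holds. Let $D\in\mathcal N(C)$, and let $x_0,x_1\in[-3/2,3/2]^d$. Suppose that $\xi=x_0-x_1$ satisfies
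$$\|\xi\|_\infty\le2,\qquad|\langle w_D-w_C,\xi\rangle|\le2\Lambda^{-7}\Delta .$$
Suppose also that $M_D\le E$ on the interval with center $u+\langle w_D-w_C,x_0\rangle$ and radius $\delta_C+\Lambda^{-3}\Delta/4$. Then the Taylor polynomial of $\Phi^D_{C,u}$ at $x_1$, of degree $N-1$, has error at most $E/(2m)$ at $x_0$.

*Proof.* Write $\Phi=\Phi^D_{C,u}$. The error is at most $\sup_{\bar x}|\partial_\xi^N\Phi(\bar x)|/N!$, where $\bar x$ ranges over the segment from $x_1$ to $x_0$.

Let $e'=12\Lambda^{-7}e$. For $r\in D$, Lemma B.1 gives
$$|\langle w_r-w_C,\xi\rangle|\le3\Lambda^{-7}\Delta,\qquad|\langle w_r-w_C,e'\rangle|\ge6\Lambda^{-7}\Delta .$$
Apply Lemma A.6 to the ratios of these inner products, with $P(X)=X^N$. Checking each neuron separately gives
$$\partial_\xi^N\Phi=\sum_{j<m}q_j\,\partial_\xi^j\partial_{e'}^{N-j}\Phi,\qquad\sum_j|q_j|\le4\cdot5^m .$$

In each term, leave $\partial_e^{m-1}$ on the network and put the remaining derivatives on $\kappa$. For each $u'\in[u-\delta_C,u+\delta_C]$, apply Lemma D.1 at level $u'$ with
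$$\psi=(\partial_\xi^j\partial_e^{N-j-m+1}\kappa)(\cdot-\bar x).$$
Its mass hypothesis holds because, on the support of $\psi$,
$$|\langle w_D-w_C,x-x_0\rangle|\le(2\Lambda^{-7}+12\Lambda/R)\Delta\le\Lambda^{-3}\Delta/4 .$$

Lemma A.5 gives $\max_{i<m}\|\partial_e^i\psi\|_\infty\le R^d(8NdR)^N$. Since $N^N/N!\le3^N$, the error is at most
$$4\cdot5^m\,\Gamma R^d\Lambda^{7m}\,(288d\Lambda^{-2})^N E\le R^{O(m(m+d))}2^{-N}E .$$
The constant $\Gamma$ does not depend on $N$. So some $N=O(m(m+d)\log R)$ makes this at most $E/(2m)$. ∎

## E Proof of Theorem 4.1

### E.1 The rule

**Linear forms.** For each cluster $C$ and each $D\in\mathcal N(C)$, use
$$\ell_C(z)=\langle w_C,z\rangle,\qquad\ell_{CD}(z)=\Lambda^7\langle w_D-w_C,z\rangle/\Delta_{CD}.$$
Their norms are at most $6\Lambda^8$. For each form, consider only the integers that occur in a rounding of some point of $[-1,1]^d$. For each such integer $i$ of $\ell_{CD}$, fix $z_{CDi}\in[-1,1]^d$ with $|\ell_{CD}(z_{CDi})-i|\le1$.

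**Thresholds.** For each pair $(C^*,j^*)$ of a cluster and an integer, let its *threshold* $E$ be the maximum of $M_{C^*}$ on $[j^*-4,j^*+4]$. Let its *orientation* be $\sigma=1$ if this maximum is attained in $[j^*,j^*+4]$, and $\sigma=-1$ otherwise. Give the pairs distinct priorities, so that a larger threshold has a higher priority.

**Entries.** Fix $(C^*,j^*)$, with threshold $E$ and orientation $\sigma$. The *front* of a pair $(C,j)$ is the first point $u$ of the ray $j+\sigma[0,\infty)$ with $M_C(u)\ge E$. Whenever the front exists, create the following entry.

- Its test is $k_{C^*}=j^*$ and $k_C=j$.
- Its priority is that of $(C^*,j^*)$.
- Its cost is $\sigma(u-\langle w_C,z\rangle)-b_C$.
- Its value is the right side of (3), evaluated at $z+\sigma s_Ce$, with each $\Phi^D_{C,u}$ replaced by a Taylor polynomial of degree $N-1$. When $k_{CD}=i$, the expansion point is $z_{CDi}+\sigma s_Ce$.

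Each Taylor polynomial is a sum of univariate polynomials in the forms $\langle w_r-w_C,z\rangle$. The constant in (3) can be multiplied by $\mathbf 1\{k_C=j\}$. So this is a priority rule of size $\Lambda^{O(1)}$.

### E.2 Correctness

Suppose that the original network is $\rho$-robust at $(z,y)$, and let $k$ be a rounding of $z$. Among the pairs $(D,k_D)$, let $(C^*,j^*)$ have the highest priority. Let $E$ and $\sigma$ be its threshold and orientation.

This pair has its own front within distance $4$ of $j^*$. The corresponding entry passes its test and has cost at most $5.01$. So winners exist, and all of them belong to $(C^*,j^*)$. Take a winner, with cluster $C$, front $u$ and cost $\tau$. Then $-1.01\le\tau\le5.01$.

For every cluster $D$, put
$$u_D=\langle w_D,z\rangle+\sigma(\tau+b_D).$$
In particular $u_C=u$. We claim that
$$M_D\le E\quad\text{on }u_D-\sigma[0,1].\tag{7}$$

By the choice of $(C^*,j^*)$, we have $M_D\le E$ on $[k_D-4,k_D+4]$. By continuity, the same bound holds along the ray from $k_D$ up to and including the front of $(D,k_D)$. If there is no front, it holds on the whole ray.

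If the front exists, its entry passes its test and has cost at least $\tau$. Thus $u_D$ does not lie beyond the front. Finally, $\sigma(u_D-k_D)-1\ge-3.01$. This proves (7).

Let $x_0=z+\sigma s_Ce$. For $D\in\mathcal N(C)$,
$$u+\langle w_D-w_C,x_0\rangle=u_D-\sigma\big(b_D-b_C-(a_D-a_C)s_C\big).$$
Lemma C.1 and (7) therefore give the mass hypothesis of Lemma D.2. Its hypothesis on $\xi$ holds because $|\ell_{CD}(z)-\ell_{CD}(z_{CDi})|\le2$ for $i=k_{CD}$. There are at most $m$ neighbors, so the winner's value is within $E/2$ of $\Phi_{C,u}(x_0)$.

The integral defining $\Phi_{C,u}(x_0)$ uses only points with $\|x-z\|_\infty\le\Lambda^{-2}$ and
$$|t|\le|\tau|+b_C+\delta_C+3/\Lambda\le6 .$$
By (2), $yF=|F|>0$ at all of them. Hence $y\Phi_{C,u}(x_0)$ is positive. It is also at least the average of $|F|$ on $B_C(u,x_0)$, which is at least $M_C(u)\ge E$.

The winner's value is therefore nonzero with sign $y$. This includes the case $E=0$, where the approximation is exact. ∎

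## F Consequences

### F.1 Proof of Theorem 4.2

Let the integer $K=(2md/\rho)^{O(1)}$ bound the size in Theorem 4.1.

**Parts 1 and 2.** Use the rounding $k_i=\lfloor\ell_i(z)\rfloor$, and output the sign of the first winner. Each $k_i$ is found with $O(K)$ comparisons. A rule, including its discrete data, is described by $(Kd)^{O(1)}$ real parameters and evaluated in $(Kd)^{O(1)}$ operations. By Lemma A.2, these classifiers have VC dimension $(Kd)^{O(1)}$. By Theorem 4.1, they shatter every robustly shattered set. This proves part 1.

For part 2, associate with each network the partial function that equals $y$ at $z$ when the network is $\rho$-robust at $(z,y)$. This class has VC dimension $V(m,d,\rho)$, and Lemma A.3 applies.

**Part 3.** For $z=a+b$, let $k_i$ be the nearest integer to $\ell_i(a)$ plus the nearest integer to $\ell_i(b)$. This is a rounding of $z$. Consider the matrix with $(a,b)$ entry
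$$\sum_{\text{entries}}\mathbf 1\{\text{test}\}\cdot\exp\big(W^2\cdot\text{priority}-W\cdot\text{cost}\big)\cdot\text{value}.$$
For each $(a,b)$ the winners have equal weights, and the relative weights of all other entries tend to $0$ as $W\to\infty$. So for large $W$ this matrix has sign pattern $S$.

Each indicator $\mathbf 1\{k_i=j\}$ has rank at most $2K+1$. Each exponential factor has rank one, since the cost is affine. Each matrix $P(\langle\omega,a\rangle+\langle\omega,b\rangle)$ has rank at most $K+1$. Rank is submultiplicative under entrywise products, so the total rank is at most $K^2(2K+1)^3(K+1)$. ∎

### F.2 Proof of Theorem 4.3

**Part 1.** The function $\phi(s)=[2s-5/2]_+-[2s-7/2]_+$ takes values in $[0,1]$. It equals $0$ for $s\le5/4$ and $1$ for $s\ge7/4$.

Let $J$ be the piecewise linear interpolant of $(-1)^j$ at $j=0,\dots,n+2$. It uses $O(n)$ ReLUs. The network $J(\sum_i\phi(p_i+q_i))$ outputs the label exactly under perturbations of $\ell_\infty$ norm at most $1/8$.

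For the lower bound, apply Theorem 4.2(3) to the vectors $a=(p,0)$ and $b=(0,q)$. Lemma A.1 gives $2^{d/4}\le(2md/\rho)^c$.

**Part 2.** A *block* is a string $(p,p_0,q,q_0)\in\{0,1\}^{2n+2}$, and its sign is $(-1)^{\langle p,q\rangle+p_0+q_0}$. Draw the label $y$ uniformly. Then draw $T=10^8n^3$ independent uniform blocks of sign $y$. Thus $d=(2n+2)T$. Take the $\ell_2$ radius to be $\sqrt T/12$.

*Upper bound.* Sum the function
$$J\Big(\sum_{i=1}^n\phi(p_i+q_i)+\phi(2p_0)+\phi(2q_0)\Big)$$
over the blocks. Each summand lies in $[-1,1]$. It equals $y$ unless some coordinate of its block moves by more than $1/8$. This happens in at most $64T/144<T/2$ blocks, so the sum has sign $y$.

*Lower bound.* Suppose that a shallow network has robust accuracy at least $1/2+2^{-n}$. Within each class, the robustly classified points then have probability at least $2^{-n}$.

Call a labeled point *good* if it differs from a robustly classified point of its class in at most $2\sqrt{Tn}$ blocks. By Lemma A.4, a random point of either class is good with probability at least $1-2^{-2n-1}$. The squared distance between the two points is at most
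$$8n\sqrt{Tn}\le T/576 .$$
So at every good point the network is robust at $\ell_2$ radius $\sqrt T/24$. In particular it is $\rho$-robust there for $\rho=1/(24\sqrt{2n+2})$.

For each block, draw independent uniform masks $\xi,\xi'\in\mathbb F_2^n$ and $\xi_0\in\mathbb F_2$. Encode $p,q\in\mathbb F_2^n$ by the block
$$\big(p+\xi,\ \langle p+\xi,\xi'\rangle+\xi_0,\ q+\xi',\ \langle\xi,q\rangle+\xi_0\big),$$
with arithmetic modulo $2$. This block is uniform among blocks of sign $(-1)^{\langle p,q\rangle}$. By a union bound, some choice of masks makes all $4^n$ encoded points good.

For these masks, the first half of every block depends only on $p$, and the second half only on $q$. So the encoded point is $a(p)+b(q)$, where $a(p)$ and $b(q)$ are $0/1$ vectors with disjoint supports. Theorem 4.2(3) and Lemma A.1 give $2^{n/2}\le(2md/\rho)^c$. Since $d/\rho$ is polynomial in $n$, we conclude that $m=2^{\Omega(n)}$. ∎
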